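# Maps for Learning Indexable Classes Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which restrictions a learner of an indexed family can obey when it must converge on a polynomial amount of positive data. Without such a bound, it is known that no learner needs U-shapes, that is, none needs to abandon a correct conjecture, and that set-driven learners need not overgeneralize. We show that both statements fail for efficient learners. There is a family of regular languages which is learnable in polynomial time from characteristic samples of two strings, but on which every computable explanatory learner with polynomial samples overgeneralizes and makes exponentially many U-shapes, whatever its hypothesis space.

We determine the map of the standard delayable restrictions under polynomial data. An indexed family is learnable from polynomial data if and only if it has polynomial non-clashing teaching sets; in contrast to Angluin's theorem, no effectiveness condition is needed. Each of eight restrictions, from non-U-shaped to witness-based learning, is attainable if and only if such sets can be computed. The same map holds for polynomial-time learners if and only if P = NP.

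## 1 Introduction

In inductive inference, a learner reads an endless list of the strings of an unknown language and conjectures a description after each of them. Suppose it has seen $a$, $aaa$ and $aaaa$ and conjectures $a^+$. If $aa$ keeps failing to appear, it may retreat to $a^+\setminus\{aa\}$, only to return to $a^+$ when $aa$ finally arrives. If the target is $a^+$, the learner has made a *U-shape*: it was right, then wrong, then right again. If the target is the smaller language, its first conjecture was an *overgeneralization*. Both patterns are observed in children, and a long line of work asks whether learners need them [CC13].

The usual standard of success is Gold's *explanatory* learning ($\mathbf{Ex}$), in which the learner must settle on one correct description [Gol67]. We consider *indexed families*, that is, classes with uniformly decidable membership [Ang80, LZZ08]. Berger et al. [BBD+20] charted the pairwise relations between the standard restrictions for such families, with a free choice of hypothesis space. Two collapses dominate their map. Learners with full information can always be made strongly decisive, so they need no U-shapes. Set-driven learners can always be made witness-based, so they need neither U-shapes nor overgeneralization.

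These results do not say how much more data the better-behaved learner consumes. The standard measure in grammatical inference is the size of a *characteristic sample*, a finite set of strings whose presence guarantees convergence [Gol78, dlH97]. We chart the map for learners with characteristic samples of polynomial size. Both collapses disappear.

In Section 3 we characterize learnability from polynomial data. A *teacher* assigns to each language a finite subset, such that no two languages contain each other's sets. We show that a computable learner with polynomial samples exists exactly when a polynomial teacher exists (Theorem 5). The teacher need not be computable. By contrast, Angluin's characterization of learning without a data bound requires an effective enumeration of tell-tales, and their mere existence is not enough [Ang80].

In Section 4 we show that the restrictions measure how much of the teacher can be computed (Theorem 8). Figure 1 gives the resulting map. Without a data bound, non-U-shaped learning is strictly more powerful than cautious learning. With polynomial data it is strictly less powerful.

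| Restriction | Characterization |
|---|---|
| none | a polynomial teacher exists |
| $\mathbf{Caut}$, $\mathbf{Caut_{Tar}}$ | in addition, polynomial tell-tales are computable |
| $\mathbf{NU}$, $\mathbf{SNU}$, $\mathbf{Dec}$, $\mathbf{SDec}$, $\mathbf{WMon}$, $\mathbf{SemConv}$, $\mathbf{Conv}$, $\mathbf{Wb}$ | a polynomial teacher is computable |
| $\mathbf{Mon}$ | |
| $\mathbf{SMon}$ | |

*Figure 1. Explanatory learning with full information from polynomial data. Criteria in one row coincide, and each row properly contains the row below. The top three rows are the same for partially set-driven learners and, on honest families (Section 2.2), for set-driven learners.*

In Section 5 we separate the top three rows by families of infinite regular languages. The separation is exponential. A learner that uses samples of size $m$ on our targets of size $n+1$ makes about $2^n/m$ U-shapes on some text, for infinitely many $n$ (Theorem 13). This holds for every computable learner and every hypothesis space, including arbitrary enumeration procedures.

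In Section 6 we also bound the running time. The separations persist, and the whole map persists if and only if P = NP (Theorem 14). Berger et al. ask whether strongly decisive learners can be made partially set-driven [BBD+20, Open Problem 2]. For polynomial data the corresponding answer is yes. For polynomial time and data it is equivalent to P = NP.

In Section 7 we turn to *behaviorally correct* learning ($\mathbf{Bc}$), where the learner may keep changing between correct descriptions. Figure 2 summarizes the outcome. For arbitrary classes without resource bounds, U-shapes are needed for $\mathbf{Bc}$ but not for $\mathbf{Ex}$ [BCM+08]. For efficient learning it is the other way round.

| Resource bound | $\mathbf{Ex}$ | $\mathbf{Bc}$ |
|---|---|---|
| none [BBD+20] | neither | neither |
| polynomial data | both | neither |
| polynomial time and data | both | overgeneralization only |

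*Figure 2. Which of U-shapes and overgeneralization are necessary for total set-driven learners of honest families. No entry depends on a complexity assumption.*

The closest earlier work is the following. Our teachers are the positive non-clashing teacher mappings of Kirkpatrick, Simon and Zilles [KSZ19]. They prove that these capture the teaching model of Goldman and Mathias [GM96] when the learner is an arbitrary function. For the corresponding statement about non-computable identification in the limit, see [MPVZ26]. De la Higuera [dlH97] relates that teaching model to characteristic samples. Computable teaching sets without a size bound are the *good examples* of Lange, Nessel and Wiehagen [LNW98], and computable tell-tales are the classical tool for conservative learning [LZZ08]. Fisman, Frenkel and Zilles [FFZ23, Theorem 7.3] show that characteristic samples of two examples can exist without being computable. The influence of the hypothesis space on U-shapes is studied in [JSY08], and restrictions under polynomial update time in [CK09]. None of these results is needed for our proofs.

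## 2 Preliminaries

We follow [BBD+20] for learning criteria and [Rog87] for computability. All learning is from text, so we omit $\mathbf{Txt}$ from the names of criteria.

### 2.1 Language Learning in the Limit

Languages are sets of strings over a finite alphabet containing $0$ and $1$. The *size* of a finite set $D$ is $\|D\|=\sum_{x\in D}(|x|+1)$. We put $L{\restriction}n=\{x\in L : |x|<n\}$. Every subset of $L$ of size at most $n$ lies in $L{\restriction}n$.

A *sequence* $\sigma$ is a finite list of strings and pauses $\#$. It has $|\sigma|$ entries, and its size $\|\sigma\|$ counts $|x|+1$ for each string $x$ and $1$ for each pause. The set of its strings is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $L$ if $\mathrm{content}(\sigma)\subseteq L$. We write $\langle D\rangle$ for the list of $D$ in length-lexicographic order. A *text* for $L$ is an infinite list with content $L$.

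An *indexed family* is a family $\mathcal L=(L_e)_{e\in\{0,1\}^*}$ for which "$x\in L_e$" is decidable. The *size* $s(L)$ of $L\in\mathcal L$ is the length of its shortest index. A *tell-tale* of $L$ is a finite subset of $L$ contained in no $A\in\mathcal L$ with $A\subsetneq L$.

A *learner* $h$ is a partial computable function whose outputs are indices in an indexed *hypothesis space* $(H_p)$ of its choice. After $\sigma$, a $\mathbf G$-learner receives $\sigma$, a partially set-driven ($\mathbf{Psd}$) learner receives $(\mathrm{content}(\sigma),|\sigma|)$, and a set-driven ($\mathbf{Sd}$) learner receives $\mathrm{content}(\sigma)$. In each case we may write $h(\sigma)$ for the output. A learner for $\mathcal L$ must be defined on all sequences over members of $\mathcal L$.

A sequence $\sigma$ over $L$ is $\mathbf{Bc}$-*locking* for $L$ if $H_{h(\tau)}=L$ for all extensions $\tau$ of $\sigma$ over $L$. It is *locking* if, moreover, $h(\tau)=h(\sigma)$ for all these $\tau$.

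Given a text for $L$, let $D_i$ be the content of its first $i$ entries, $p_i$ the output on them, and $P_i=H_{p_i}$. A learner obeys one of the following restrictions if the condition holds for all $i\le j\le k$ on all texts for all $L\in\mathcal L$.

| Restriction | Condition |
|---|---|
| consistent, $\mathbf{Cons}$ | $D_i\subseteq P_i$ |
| non-U-shaped, $\mathbf{NU}$ | $P_i=P_k=L\Rightarrow P_j=L$ |
| strongly non-U-shaped, $\mathbf{SNU}$ | $P_i=P_k=L\Rightarrow p_i=p_j$ |
| decisive, $\mathbf{Dec}$ | $P_i=P_k\Rightarrow P_i=P_j$ |
| strongly decisive, $\mathbf{SDec}$ | $P_i=P_k\Rightarrow p_i=p_j$ |
| weakly monotone, $\mathbf{WMon}$ | $D_j\subseteq P_i\Rightarrow P_i\subseteq P_j$ |
| semantically conservative, $\mathbf{SemConv}$ | $D_{i+1}\subseteq P_i\Rightarrow P_i=P_{i+1}$ |
| conservative, $\mathbf{Conv}$ | $D_{i+1}\subseteq P_i\Rightarrow p_i=p_{i+1}$ |
| witness-based, $\mathbf{Wb}$ | $p_i\ne p_j\Rightarrow (D_k\cap P_k)\setminus P_i\neq\emptyset$ |
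| cautious, $\mathbf{Caut}$ | not $P_j\subsetneq P_i$ |
| target-cautious, $\mathbf{Caut_{Tar}}$ | not $L\subsetneq P_i$ |
| monotone, $\mathbf{Mon}$ | $P_i\cap L\subseteq P_j$ |
| strongly monotone, $\mathbf{SMon}$ | $P_i\subseteq P_j$ |

We put
$$\Delta=\{\mathbf{NU},\mathbf{SNU},\mathbf{Dec},\mathbf{SDec},\mathbf{WMon},\mathbf{SemConv},\mathbf{Conv},\mathbf{Wb}\}.$$
A learner is *retentive* if $P_i=L$ always implies $L\subseteq P_j$ for all $j\ge i$.

**Lemma 1.** *Suppose that a learner is eventually always correct on every text for every member of $\mathcal L$.*

1. *If it obeys a restriction in $\Delta\cup\{\mathbf{Mon},\mathbf{SMon}\}$, it is retentive.*
2. *If it is cautious, it is target-cautious.*
3. *If it is consistent and weakly monotone, it is cautious, decisive and non-U-shaped.*
4. *If it is consistent and conservative, it obeys all restrictions in $\Delta$.*

*Proof.* For (1) and (2), use the definitions with $k$ so large that $P_k=L$. For the two conservative restrictions, use induction on $j$.

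For (3), $P_j\subseteq P_i$ gives $D_j\subseteq P_i$ and hence $P_i\subseteq P_j$. If $P_i=P_k$, then $D_j\subseteq D_k\subseteq P_i$, so $P_i\subseteq P_j$. Thus $D_k\subseteq P_j$, which gives $P_j\subseteq P_k$.

For (4), $D_k\subseteq P_i$ implies $p_i=\dots=p_k$. Together with $D_k\subseteq P_k$, this gives each of the eight conditions. ∎

### 2.2 Polynomial Data and Teachers

A *bound* is a computable non-decreasing function $f$ with $f(s)>s$. All polynomials are taken to be bounds.

**Definition 2.** A learner $\mathbf{Ex}$-learns $\mathcal L$ with *data bound* $f$ if every $L\in\mathcal L$ has a *characteristic sample* $C\subseteq L$, with $\|C\|\le f(s(L))$, such that every sequence $\sigma$ over $L$ with
$$C\subseteq\mathrm{content}(\sigma)\quad\text{and}\quad|\sigma|\ge f(s(L))$$
is locking for $L$. For $\mathbf{Bc}$-learning, $\sigma$ need only be $\mathbf{Bc}$-locking.

The condition on $|\sigma|$ grants time to learners that can use it, which strengthens our lower bounds. For set-driven learners it has no effect.

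We write $[\beta\,\delta\,\mathbf{Ex}]_{\rm pd}$ for the indexed families that some $\beta$-learner obeying $\delta$ learns with a polynomial data bound, and likewise for $\mathbf{Bc}$. The subscript ptd (*polynomial time and data*) adds two requirements: the learner runs in polynomial time, with its counter given in unary, and membership in the family and in the hypothesis space is in P.

Thus $[\mathbf{Sd\,Bc}]_{\rm ptd}$ is the model of [dlH97] for positive data and a free hypothesis space. The $\mathbf{Ex}$ and $\mathbf{Bc}$ versions agree when hypotheses have efficiently computable canonical forms, as deterministic finite automata do.

**Definition 3** (cf. [KSZ19]). A *teacher* with bound $f$ assigns to each $L\in\mathcal L$ a set $C_L\subseteq L$ with $\|C_L\|\le f(s(L))$, such that no two distinct $A,B\in\mathcal L$ *clash*, that is, satisfy both $C_A\subseteq B$ and $C_B\subseteq A$.

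An assignment of finite sets to languages is *computable* if the list of the set can be computed from any index of the language. Enlarging the sets of a teacher within their languages creates no clash.

**Lemma 4.** *The characteristic samples of a $\mathbf{Bc}$-learner with data bound $f$ form a teacher with bound $f$. If such a teacher exists, then distinct $A,B\in\mathcal L$ of size at most $s$ satisfy $A{\restriction}f(s)\ne B{\restriction}f(s)$.*

*Proof.* If the samples of $A$ and $B$ clashed, then $\langle C_A\cup C_B\rangle$ followed by enough pauses would be $\mathbf{Bc}$-locking for both. If $A{\restriction}f(s)=B{\restriction}f(s)$, then $A$ and $B$ clash. ∎

So whenever a teacher exists, equality of members is decidable, and least indices and sizes are computable. We then represent members by their least indices and order them accordingly.

A set-driven learner has no clock except the size of its input. We call $\mathcal L$ *honest* if, for some polynomial $r$, every $L\in\mathcal L$ has a finite subset $Q_L$ with
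$$s(L)\le r(\|Q_L\|)\quad\text{and}\quad\|Q_L\|\le r(s(L)).$$

For example, a family of regular languages is honest if $s(L)$ is polynomially related to the number $N$ of states of the minimal automaton. An infinite $L$ contains a string with length in $[N,2N)$. A finite $L$ has only strings shorter than $N$ and satisfies $N\le\|L\|+2$, so it has a subset of size between $N-2$ and $2N$. All families in our separations are honest. We assume honesty only where we say so.

## 3 Learning Indexed Families without Computable Teachers

Given a teacher with polynomial bound $q$, the sets $L{\restriction}q(s(L))$ form a computable teacher. These sets may be exponentially large. We show that a computable learner can avoid this loss without knowing the small sets.

**Theorem 5.** *For every indexed family $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ has a polynomial teacher.*
2. *$\mathcal L\in[\mathbf{Psd\,Ex}]_{\rm pd}$.*
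3. *$\mathcal L\in[\mathbf{G\,Bc}]_{\rm pd}$.*

*If $\mathcal L$ is honest, they are also equivalent to $\mathcal L\in[\mathbf{Sd\,Ex}]_{\rm pd}$.*

The learner only has to know which of two consistent languages to favor. A *preference* is a tournament $\succ$ on $\mathcal L$: it is irreflexive, and for distinct $A,B$ exactly one of $A\succ B$ and $B\succ A$ holds. A set $W\subseteq L$ is *winning* for $L$ if no $M\succ L$ contains $W$. This is preference-based teaching [GRSZ17] without the requirement of transitivity.

Teachers for finite subfamilies can be found by search, but they need not agree with one another. We split the family into blocks of rapidly growing size, so that each language has to follow only two of these teachers. A language in a much later block can afford one example against each much earlier language. Where no short example exists, the unknown teacher must already have settled the pair.

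**Lemma 6.** *If $\mathcal L$ has a teacher with polynomial bound $q$, then there is a decidable preference under which every $L$ has a winning set of size at most $(s(L)+3)\,q(s(L))$.*

*Proof.* Let $(C_L)$ be the teacher. Put $b_0=0$ and $b_{k+1}=2^{b_k}$. *Block* $k$ consists of the languages with $b_k\le s(L)<b_{k+1}$. For each $k$, let $(C^k_L)$ be the first teacher with bound $q$ for the union of blocks $k$ and $k+1$. One exists, namely the restriction of $(C_L)$, and a finite search finds the first one.

Let $B$ precede $A$, and let $B$ lie in block $k$. We distinguish two cases.

*Case 1: $A$ lies in block $k$ or $k+1$.* If $C^k_A\not\subseteq B$, put $B\succ A$. Otherwise put $A\succ B$, and note that $C^k_B\not\subseteq A$.

*Case 2: $A$ lies in a later block.* If $A{\restriction}q(s(A))\not\subseteq B$, put $B\succ A$ and let $x_{A,B}$ be the first string witnessing this. Otherwise put $A\succ B$. Then $C_A\subseteq B$, and hence $C_B\not\subseteq A$.

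Neither rule refers to $(C_L)$, so $\succ$ is decidable. For $L$ in block $k$, let
$$W_L=C_L\cup C_L^{k-1}\cup C_L^k\cup\{x_{L,B} : B\succ L,\ B\text{ lies in a block}\le k-2\},$$
where $C^{-1}_L=\emptyset$. In each case above, the set $W$ of the losing language is not contained in the preferred one. Thus $W_L$ is winning.

For $k\ge2$, the blocks up to $k-2$ contain fewer than $2^{b_{k-1}}=b_k\le s(L)$ languages. Each $x_{L,B}$ contributes at most $q(s(L))$ to the size. This proves the bound. ∎

Next we turn a preference into a learner. For later use, we allow the learner to withhold a conjecture until it has seen a prescribed set.

**Lemma 7.** *Let $\succ$ be a decidable preference with polynomial winning sets $W_L$. Let $R_L\subseteq L$ be computable sets of polynomial size. Then a total consistent $\mathbf{Psd}$-learner $\mathbf{Ex}$-learns $\mathcal L$ from polynomial data. It can be taken set-driven if $\mathcal L$ is honest. In both cases it is cautious if every $R_L$ is a tell-tale.*

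*Proof.* Winning sets form a teacher, so least indices are computable. On input $(D,t)$, call $L$ a *candidate* if $s(L)\le t$ and $R_L\subseteq D\subseteq L$. The learner outputs the candidate that is preferred to all other candidates, if there is one. Otherwise it outputs the first candidate. If there is no candidate, it outputs an index for $D$.

Suppose that $R_L\cup W_L\subseteq D\subseteq L$ and $t\ge s(L)$. Then $L$ is a candidate. Every other candidate contains $W_L$, so $L$ is preferred to it. Hence $R_L\cup W_L$ is a characteristic sample. For an honest family, use $t=r(\|D\|)$ and add $Q_L$ to the sample.

Now let the sets $R_L$ be tell-tales, and suppose that $P_j\subsetneq P_i$ for some $i<j$. As $D_i\subseteq D_j\subseteq P_j$, we have $P_i\ne D_i$. So $P_i$ is a candidate $B$ at step $i$. Since $D_j\subseteq B$, it is still a candidate at step $j$. Thus $P_j$ is a member of $\mathcal L$ with $R_B\subseteq P_j\subsetneq B$, a contradiction. ∎

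*Proof of Theorem 5.* Lemmas 6 and 7, with $R_L=\emptyset$, show that (1) implies (2) and the statement about honest families. Each of these implies (3). Lemma 4 shows that (3) implies (1). ∎

## 4 Delayable Map for Learning from Polynomial Data

We now characterize the second and third rows of Figure 1.

**Theorem 8.** *Let $\mathcal L$ be an indexed family.*

1. *For $\delta\in\Delta$ and $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$, we have $\mathcal L\in[\beta\,\delta\,\mathbf{Ex}]_{\rm pd}$ if and only if $\mathcal L$ has a computable polynomial teacher.*
2. *For $\delta\in\{\mathbf{Caut},\mathbf{Caut_{Tar}}\}$ and $\beta\in\{\mathbf G,\mathbf{Psd}\}$, we have $\mathcal L\in[\beta\,\delta\,\mathbf{Ex}]_{\rm pd}$ if and only if $\mathcal L$ has a polynomial teacher and computable tell-tales of polynomial size. For honest families, this also holds for $\beta=\mathbf{Sd}$.*

*In each part, one total consistent learner obeys all the listed restrictions at once.*

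We cannot recognize a characteristic sample, since it concerns infinitely many extensions. The data bound does let us recognize some correct conjectures. If no small extension changes a conjecture, then a characteristic sample does not change it either, so it is correct. A restricted learner may make a correct conjecture only when this is safe, and so it reveals safe sets to us.

**Lemma 9.** *Let $h$ be a $\mathbf G$-learner that $\mathbf{Ex}$-learns $\mathcal L$ with polynomial data bound $q$. There are computable sets $S_L\subseteq L$, with $\|S_L\|\le q(s(L))$, which are tell-tales if $h$ is target-cautious and form a teacher if $h$ is retentive.*

*Proof.* Fix $L$ and let $m=q(s(L))$. Call $S\subseteq L$ *stable* if $\|S\|\le m$ and
$$h(\rho\,\langle S\rangle\,\#^m)=h(\rho\,\langle S\rangle\,\#^m\,\langle E\rangle)$$
for all sequences $\rho$ over $L$ with $\|\rho\|\le2m$ and all $E\subseteq L$ with $\|E\|\le m$. This is decidable, and a characteristic sample is stable.

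Let $S_L$ be the first stable set, and put $\sigma_L=\langle S_L\rangle\#^m$. Taking a characteristic sample for $E$ gives
$$H_{h(\rho\,\sigma_L)}=L\qquad\text{for all $\rho$ over $L$ with }\|\rho\|\le 2q(s(L)).\tag{1}$$

If $S_L\subseteq A\subsetneq L$ for some $A\in\mathcal L$, then $h$ overgeneralizes $A$ on $\sigma_L$. This proves the first claim.

Now let $h$ be retentive. Suppose that $S_A\subseteq B$ and $S_B\subseteq A$, where $s(A)\le s(B)$. The sequence $\sigma_A\sigma_B$ is over both languages, and $\|\sigma_A\|\le2q(s(B))$. By (1), the learner conjectures $A$ after $\sigma_A$ and $B$ after $\sigma_A\sigma_B$. Retention for the target $A$ gives $A\subseteq B$.

The learner also conjectures $B$ after $\sigma_B$. As $\sigma_B$ is over $A$, it has an extension over $A$ on which the conjecture is $A$. This extension is over $B$ as well. Retention for the target $B$ gives $B\subseteq A$. Hence $A=B$. ∎

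For the converse, the learner conjectures a language when the data lies between it and its teaching set, as in [KSZ19]. A set-driven learner may have too little data to know how far to search for that language. We leave the rest of the search to the hypothesis, building the hypothesis space along the way in the spirit of [BBD+20].

**Lemma 10.** *If $\mathcal L$ has a computable teacher with bound $f$, then a total, consistent and conservative $\mathbf{Sd}$-learner $\mathbf{Ex}$-learns $\mathcal L$ with data bound $2f$.*

*Proof.* Add the elements of $L{\restriction}f(s(L))$ to the teaching set of $L$, in order, until its size is at least $s(L)$ or no element is left. The resulting sets $R_L$ form a computable teacher with bound $2f$.

Say that $D$ *fits* $L$ if $R_L\subseteq D\subseteq L$. A set fits at most one language. Moreover,
$$\text{if $D$ fits $L$ and $D\neq R_L$, then }s(L)\le\|D\|.\tag{2}$$
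Indeed, either $\|R_L\|\ge s(L)$, or $R_L=L{\restriction}f(s(L))$ and $D$ contains a string of length at least $f(s(L))$.

We index hypotheses by finite sets. Let $Z_D=L$ if $D=R_L$ for some $L$, and let $Z_D=D$ otherwise. By (2), a string $x\notin D$ lies in $Z_D$ if and only if some $L$ with $s(L)\le\|D\cup\{x\}\|$ satisfies $R_L=D$ and $x\in L$. So this hypothesis space is uniformly decidable. Define
$$h(D)=\begin{cases}R_L,&\text{if $D$ fits some $L$ with }s(L)\le\|D\|;\\ D,&\text{otherwise.}\end{cases}$$

By (2), $h(D)=R_L$ whenever $D$ fits $L$, whatever the size of $L$. Thus $R_L$ is a characteristic sample. If $D$ fits no language, then $Z_{h(D)}=D$. So $h$ is consistent.

Finally, let $D\subseteq D'\subseteq Z_{h(D)}$. Then either both sets fit the same language or $D'=D$. In both cases $h(D')=h(D)$, so $h$ is conservative. ∎

*Proof of Theorem 8.* In (1), necessity follows from Lemmas 1 and 9, and sufficiency from Lemmas 1 and 10. In (2), necessity follows from Lemmas 1, 4 and 9, and sufficiency from Lemmas 1, 6 and 7. ∎

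The sets of a teacher are tell-tales, so the third row of Figure 1 is contained in the second.

The proofs also bound the cost of the restrictions and show that it comes from the lack of negative examples. For a family $\mathcal L$, let $\mathcal L^{\pm}$ be the family of the labelled languages $\{x1:x\in L\}\cup\{x0:x\notin L\}$, with the same indices.

**Corollary 11.**

1. *Every family in $[\mathbf{G\,Bc}]_{\rm pd}$ has a cautious $\mathbf{Sd\,Ex}$-learner that obeys all of $\Delta$ and has data bound $2^{s^{O(1)}}$.*
2. *If $\mathcal L^\pm\in[\mathbf{G\,Bc}]_{\rm pd}$, then $\mathcal L^\pm$ has a computable polynomial teacher.*

*Proof.* For (1), apply Lemma 10 to the teacher $L{\restriction}q(s(L))$.

For (2), consider Case 2 of Lemma 6. For labelled languages, $A{\restriction}m\subseteq B$ implies $A{\restriction}m=B{\restriction}m$. By Lemma 4, the second alternative of that case never occurs. So $C_L$ can be omitted from $W_L$. The remaining sets are computable and winning, and winning sets do not clash. ∎

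Part (2) depends on bounding the total length of a sample in terms of the length of an index; compare [FFZ23].

To place the monotone restrictions, we check that two standard examples have small samples.

**Proposition 12.** $[\mathbf{G\,SMon\,Ex}]_{\rm pd}\subsetneq[\mathbf{G\,Mon\,Ex}]_{\rm pd}\subsetneq[\mathbf{G\,Wb\,Ex}]_{\rm pd}$.

*Proof.* The first inclusion holds by definition, and the second by Lemmas 1, 9 and 10.

Consider $E=(aa)^*$ and $F_k=\{a^{2i}:i\le k\}\cup\{a^{2k+1}\}$, where $F_k$ has size $k+1$. Conjecturing $E$ until some $a^{2k+1}$ appears, and $F_k$ from then on, is monotone and needs one example. Any locking sequence for $E$ is over some $F_k$, and $E\not\subseteq F_k$. So no learner is strongly monotone.

Next consider $N_k=a^*\setminus\{a^k\}$, of size $k$. Conjecturing $N_k$ for the least unseen $a^k$ is consistent and conservative, with sample $\{a^i:i<k\}$. Given any learner, take $\sigma$ over $N_0$ on which it conjectures $N_0$. Choose $j>0$ with $a^j$ unseen, and extend $\sigma$ over $N_j$ to some $\tau$ on which it conjectures $N_j$. Then $\tau$ is over some $N_k$ with $k\ne j$, and the learner has dropped $a^j\in N_k$. So it is not monotone. ∎

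## 5 Learning Regular Languages with Exponentially Many U-Shapes

We now separate the top three rows of Figure 1. Each target will contain a block of $2^n$ short strings. One of them identifies the target, but no algorithm can tell in advance which one. An efficient learner must commit to the target after seeing only a few strings of the block. Whenever it does, the family supplies a smaller language that explains the data seen so far, and the learner can be made to retreat to it.

Let $\varphi_e$ be the function computed by the Turing machine with code $e\in\{0,1\}^*$. We use a standard coding, in which every machine has arbitrarily long codes and $t$ steps can be simulated in time polynomial in $|e|+t$. Outputs are read as sequences written out in full. So a computation with output $\sigma$ takes at least $\max(1,\|\sigma\|)$ steps.

For $e\in\{0,1\}^n$, define over the alphabet $\{0,1,a,b,c\}$
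$$X_e=\{ecw:w\in\{0,1\}^n\},\qquad U_e=\{ea^i:i\ge1\},\qquad B_e=X_e\cup U_e.$$
We say that *stage $j\ge1$ of $e$ exists* if $\varphi_e(1),\dots,\varphi_e(j)$ are defined and the sets $V_i=\mathrm{content}(\varphi_e(i))\cap X_e$ satisfy
$$V_1\subsetneq\dots\subsetneq V_j\subsetneq X_e.$$
In that case, let $t_j$ be the total running time of these $j$ computations, and put
$$A_{e,j}=V_j\cup\bigl(U_e\setminus\{ea^{t_j}\}\bigr),\qquad A'_{e,j}=A_{e,j}\cup\{eb^{2^{n+t_j}}\}.$$

In the family $\mathcal R$, the index $1^t0e$ names $A_{e,j}$ if $t=t_j$ for an existing stage $j$, and names $B_e$ otherwise. Indices without a $0$ name $B_\varepsilon$. The family $\mathcal R'$ is defined in the same way with $A'_{e,j}$.

Both families consist of infinite regular languages and have membership in P. We have $n\le s(B_e)\le n+1$, and the languages of stage $j$ have size $t_j+n+1$. In $\mathcal R$, these sizes agree up to constant factors with the sizes of the minimal automata, because $\|V_j\|\le t_j$.

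**Theorem 13.**

1. *$\mathcal R\in[\mathbf{Sd\,Ex}]_{\rm ptd}$ and $\mathcal R'\in[\mathbf{Sd\,Caut\,Ex}]_{\rm ptd}$, with characteristic samples of linear size and at most two strings.*
2. *Let $g$ be a computable $\mathbf G$-learner that $\mathbf{Ex}$-learns $\mathcal R$ with data bound $f$, with respect to any hypothesis space, decidable or not. For infinitely many $e$, with $n=|e|$, there is a text for $B_e$ on which $g$ passes from a correct to an incorrect conjecture at least*
$$\left\lfloor\frac{2^n-1}{f(n+1)}\right\rfloor$$
*times. If this number is positive for such an $e$, then $g$ is not target-cautious.*
3. *If $f$ is a polynomial, the same bound on the number of U-shapes holds for $\mathcal R'$.*

*Proof.* (1) Given a non-empty $D$, the learner reads $e$ off the first string of $D$. It outputs the first $A_{e,j}$ with $t_j\le\|D\|$ that contains $D$. If there is none, it outputs $B_e$, provided that $D\subseteq B_e$. On all other inputs it conjectures $D$. This takes polynomial time.

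The sets $V_j$ form a finite chain of proper subsets of $X_e$. A string of $X_e$ outside all of them is a characteristic sample for $B_e$. For $A_{e,j}$, take $ea^{t_j+1}$ and, if $j>1$, a string from $V_j\setminus V_{j-1}$. The first string ensures $\|D\|\ge t_j$, and the second excludes all earlier stages.

The same learner and samples work for $\mathcal R'$, with $A'_{e,j}$ in place of $A_{e,j}$. No member of $\mathcal R'$ contains another. As long as a member conjectured earlier contains the data, the learner conjectures some member. Hence it is cautious.

(2) For a code $e$ of length $n$, put $m=f(n+1)$ and consider the following procedure, which diverges if any step fails. Start with $\tau_0=(ea,ea^2,\dots,ea^m)$. In round $j\ge1$, do the following.

- Find the first $S\subseteq X_e$ with at most $m$ elements such that
$$g(\tau_{j-1}\langle S\rangle)=g(\tau_{j-1}\langle S\rangle\langle X_e\rangle),\tag{3}$$
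and put $\sigma_j=\tau_{j-1}\langle S\rangle$.
- Run $\varphi_e(1),\dots,\varphi_e(j)$ to obtain $t_j$ and $A_{e,j}$. With $m_j=f(t_j+n+1)$, put
$$\tau_j=\sigma_j\,\langle A_{e,j}{\restriction}m_j\rangle\,\#^{m_j}.$$

By Kleene's recursion theorem, there are infinitely many $e$ with $\varphi_e(j)=\sigma_j$ for all $j\ge1$, where one side is defined exactly when the other is. Fix such an $e$. Note that computing $\sigma_j$ only requires running $\varphi_e(i)$ for $i<j$.

We prove the following by induction, for all $j\ge1$ with $jm<2^n$.

- (a) $\sigma_j$ is defined and over $B_e$, and $g(\sigma_j)$ is correct for $B_e$.
- (b) Stage $j$ exists, $V_j$ has at most $jm$ elements, and $\sigma_j$ is over $A_{e,j}$.
- (c) $\tau_j$ is a locking sequence for $A_{e,j}$, and $\mathrm{content}(\tau_j)\cap X_e=V_j$.

Let $C$ be a characteristic sample for $B_e$. Since $\|C\|\le m$, the sequence $\tau_0$ contains $C\cap U_e$. It also has length $m$. The sequence $\tau_{j-1}$ extends $\tau_0$ and is over $B_e$, so all values in (3) are defined, and $S=C\cap X_e$ satisfies (3). Hence the search succeeds. For the set $S$ it finds, the sequence on the right of (3) contains $C$, so both sides are correct for $B_e$. This proves (a).

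The set $V_j$ equals $V_{j-1}\cup S$, where $V_0=\emptyset$. It has at most $jm<2^n$ elements, so it is a proper subset of $X_e$. Suppose that $j>1$ and $S\subseteq V_{j-1}$. Then $\sigma_j$ extends the locking sequence $\tau_{j-1}$ over $A_{e,j-1}$. So $g(\sigma_j)$ is correct for $A_{e,j-1}\ne B_e$, contradicting (a). Thus stage $j$ exists. As $t_j\ge\|\sigma_j\|$, the string $ea^{t_j}$ does not occur in $\sigma_j$. This proves (b).

The sequence $\tau_j$ is over $A_{e,j}$, contains $A_{e,j}{\restriction}m_j$, and has length at least $m_j=f(s(A_{e,j}))$. By Definition 2 it is locking. It adds no new string of $X_e$ to $\sigma_j$. This proves (c).

Let $k=\lfloor(2^n-1)/m\rfloor$, and extend $\tau_k$ to a text for $B_e$. On its prefixes $\sigma_1,\tau_1,\dots,\sigma_k,\tau_k$, the learner is alternately correct and incorrect. If $k\ge1$, then $\sigma_1$ is over $A_{e,1}$ while $g$ conjectures the proper superset $B_e$. The procedure only compares outputs of $g$ as strings, so the hypothesis space plays no role.

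(3) Take $n$ so large that $f(t+n+1)\le2^{t+n}$ for all $t$. Then $A'_{e,j}{\restriction}m_j=A_{e,j}{\restriction}m_j$. So $\tau_j$ is still over $B_e$ and is locking for $A'_{e,j}$, and the same induction applies. ∎

Thus $\mathcal R$ separates the first row of Figure 1 from the second, and $\mathcal R'$ separates the second from the third. This completes the map.

A non-U-shaped learner for $\mathcal R$ must have $f(n+1)\ge2^n$ for infinitely many $n$. So the exponential cost in Corollary 11 is unavoidable. Theorem 13 also applies to $\mathbf{Bc}$-learners that output finite automata, since minimizing their conjectures turns them into $\mathbf{Ex}$-learners with the same samples.

## 6 Learning Indexable Classes in Polynomial Time

The learners that witness our separations run in polynomial time. The collapses, however, rely on searches. We show that these can be made efficient if P = NP, and that otherwise the map changes.

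**Theorem 14.** *The following are equivalent.*

1. *P = NP.*
2. *All equalities and proper inclusions between criteria in Figure 1, including those in its caption, hold for polynomial time and data.*
3. *$[\mathbf{G\,SDec\,Ex}]_{\rm ptd}=[\mathbf{Psd\,SDec\,Ex}]_{\rm ptd}$.*
4. *$[\mathbf{Sd\,SNU\,Ex}]_{\rm ptd}\subseteq[\mathbf{G\,Caut_{Tar}\,Bc}]_{\rm ptd}$.*

*Proof.* Statement (2) implies (3) and (4) directly.

*(1) implies (2).* If P = NP, then P is closed under polynomially bounded quantifiers, and least witnesses can be found in polynomial time. This covers equality and least indices in Lemma 4, the stable sets of Lemma 9, and the sets $R_L$, the hypothesis space and the learner of Lemma 10. It also covers the learner of Lemma 7, given a preference in P.

It remains to replace Lemma 6, whose search is too large. We obtain a preference from the given learner instead. Let $h$ be a polynomial-time $\mathbf{G\,Bc}$-learner with polynomial data bound $q$ and characteristic samples $C_L$. For distinct $A,B$, put $m=q(\max(s(A),s(B)))$. Say that $B$ *claims* $A$ if
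$$\exists E\ \forall F:\quad H_{h(\langle E\cup F\rangle\#^m)}{\restriction}m=B{\restriction}m,$$
where $E$ and $F$ range over the subsets of $A\cap B$ of size at most $m$. Under our assumption, this predicate is in P.

If $C_B\subseteq A$, then $B$ claims $A$, with $E=C_B$. Two languages cannot claim each other: the union of their witnesses would give $A{\restriction}m=B{\restriction}m$, contrary to Lemma 4.

For $B$ preceding $A$, put $B\succ A$ if $B$ claims $A$, and $A\succ B$ otherwise. Then $M\succ L$ implies that $L$ does not claim $M$, and hence that $C_L\not\subseteq M$. So the sets $C_L$ are winning. This gives all the equalities and inclusions. They are proper by Proposition 12 and Theorem 13.

*Each of (3) and (4) implies (1).* Let $\psi$ be a propositional formula with $n\le|\psi|$ variables, coded as a binary string. Put $U_\psi=\{\psi a^i:i\ge1\}$, and let $U^m_\psi$ consist of its first $m$ elements. Consider the family of all languages
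$$B_\psi=U_\psi\cup\{\psi cw:w\text{ satisfies }\psi\}$$
and, for $m\ge0$ and each assignment $w\in\{0,1\}^n$ satisfying $\psi$,
$$A_{\psi,w,m}=U^m_\psi\cup\{\psi a^{m+k}:w_k=1\}\cup\{\psi a^{m+n+1}\}.$$
The language $B_\psi$ has index $0\psi$. The language $A_{\psi,w,m}$ has an index of length $\Theta(|\psi|+m)$ that spells out $\psi$, $w$ and $1^m$. All other indices name a fixed member. Membership is in P.

One can decide in polynomial time whether a finite set is some $A_{\psi,w,m}$, because its longest string determines $m$, and then $w$ can be read off. On a non-empty $D\subseteq B_\psi$, let a set-driven learner conjecture

- $B_\psi$, if $D$ contains a string $\psi cw$;
- $D$, if $D$ is some $A_{\psi,w,m}$;
- $U_\psi$, otherwise.

On other inputs it conjectures $D$. Each finite member is its own characteristic sample. For $B_\psi$, one string $\psi cw$ suffices if $\psi$ is satisfiable, and $\psi a$ suffices otherwise. In each case the first correct conjecture is final. So the family lies in $[\mathbf{Sd\,SNU\,Ex}]_{\rm ptd}$.

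A $\mathbf G$-learner can behave in the same way, except that it conjectures $D$ in place of $U_\psi$ once the content of some prefix has been a finite member. Its conjectures are $\emptyset$, possibly $U_\psi$, then growing finite sets, and finally $B_\psi\ne U_\psi$ if a string $\psi cw$ appears. So the family also lies in $[\mathbf{G\,SDec\,Ex}]_{\rm ptd}$.

Now let $g$ be a polynomial-time learner for the family with polynomial data bound $q$. Given $\psi$, put $m=q(|\psi|+1)$ and $\sigma=\langle U^m_\psi\rangle$. If $\psi$ is unsatisfiable, then $B_\psi=U_\psi$, and $\sigma$ contains a characteristic sample and has length $m$. We distinguish two cases.

*Case 1: $g$ is a target-cautious $\mathbf{Bc}$-learner.* Test whether $U_\psi^{m+n+2}\subseteq H_{g(\sigma)}$. This holds if $\psi$ is unsatisfiable. If $w$ satisfies $\psi$, then $\sigma$ is over $A_{\psi,w,m}\subsetneq U^{m+n+2}_\psi$, so the test fails.

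*Case 2: $g$ is a decisive $\mathbf{Psd\,Ex}$-learner.* Choose $\ell$, polynomial in $|\psi|$, with $\ell\ge q(s(A_{\psi,w,m}))$ for all satisfying $w$. Test whether
$$g(U_\psi^m,m)=g(U_\psi^{m+n+1},\,m+n+1+\ell)\quad\text{and}\quad\psi a^{m+n+2}\in H_{g(\sigma)}.$$
Both conditions hold if $\psi$ is unsatisfiable. Suppose that $w$ satisfies $\psi$, and let $A=A_{\psi,w,m}$. The sequence
$$\sigma\,\langle A\setminus U_\psi^m\rangle\,\#^\ell\,\langle U_\psi^{m+n+1}\setminus A\rangle$$
is over $B_\psi$, has length $m+n+1+\ell$, and has content $U_\psi^{m+n+1}$. At the end of the pauses, $g$ conjectures $A$. If the first condition holds, decisiveness gives $H_{g(\sigma)}=A$, so the second condition fails.

In both cases the test decides satisfiability in polynomial time. Statement (4) provides a learner as in Case 1, and (3) provides one as in Case 2. ∎

## 7 Comparing Convergence Criteria when Learning Efficiently

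By Theorem 5, semantic convergence adds nothing to unrestricted learning from polynomial data with full information. It does change the cost of restrictions, because a $\mathbf{Bc}$-learner can write all its data into each hypothesis. The hypothesis can then inspect the learner's possible future conjectures and stop growing when they disagree. This kind of forward search goes back to [KP16, DK20] and is used in [BBD+20]. We check that it preserves characteristic samples.

**Theorem 15.** *Let $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$.*

1. *For $\delta\in\{\mathbf{SNU},\mathbf{SDec},\mathbf{SemConv},\mathbf{Conv},\mathbf{Wb}\}$, a family lies in $[\beta\,\delta\,\mathbf{Bc}]_{\rm pd}$ if and only if it has a computable polynomial teacher.*
2. *For $\delta\in\{\mathbf{NU},\mathbf{Dec},\mathbf{WMon},\mathbf{Caut},\mathbf{Caut_{Tar}}\}$, an honest family lies in $[\beta\,\delta\,\mathbf{Bc}]_{\rm pd}$ if and only if it has a polynomial teacher.*

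*Proof.* (1) Sufficiency is part of Theorem 8. For $\delta\ne\mathbf{SemConv}$, every $\mathbf{Bc}$-locking sequence is locking, so necessity follows from Theorem 8 as well.

Given a semantically conservative learner, let a $\mathbf G$-learner keep its previous output while that is consistent with the data, and copy the given learner otherwise. By induction, both conjecture the same languages on texts for members. The new learner is conservative, so the previous case applies.

(2) Necessity is Lemma 4. For sufficiency, take the total set-driven learner $h$ from Lemmas 6 and 7, and write $H_D=H_{h(D)}$. Call $n$ *good for* $D$ if
$$H_{D'}{\restriction}n=H_D{\restriction}n\qquad\text{whenever }D\subseteq D'\subseteq D\cup(H_D{\restriction}n).$$
This is decidable, $0$ is good, and every number below a good number is good. The new learner conjectures
$$K_D=D\cup\bigcup\{H_D{\restriction}n : n\text{ is good for }D\}.$$
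These sets are uniformly decidable, since $x\notin D$ lies in $K_D$ exactly when $x\in H_D$ and $|x|+1$ is good. If $D\subseteq L$ contains a characteristic sample for $L$, then every $n$ is good and $K_D=L$.

Let $D\subseteq D'\subseteq K_D$ and $x\in K_D$. Choose $n$ good for $D$ with $D'\cup\{x\}\subseteq D\cup(H_D{\restriction}n)$. Then $H_{D'}{\restriction}n=H_D{\restriction}n$, and therefore
$$D'\cup(H_{D'}{\restriction}n)=D\cup(H_D{\restriction}n).$$
So $n$ is good for $D'$, and $x\in K_{D'}$. Hence the new learner is consistent and weakly monotone. Lemma 1 gives the other restrictions. ∎

In polynomial time, U-shapes and overgeneralization behave differently. To avoid a U-shape, it suffices to spoil a premature conjecture on some very long string. This is *poisoning* [CK16], and it can be done slowly. To avoid overgeneralizing a finite language, a hypothesis may have to act on short strings, where it has little time.

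**Theorem 16.** *Without any complexity assumption,*
$$[\mathbf{Sd\,Dec\,Bc}]_{\rm ptd}=[\mathbf{Sd\,Bc}]_{\rm ptd}\qquad\text{and}\qquad[\mathbf{Sd\,Ex}]_{\rm ptd}\not\subseteq[\mathbf{G\,Caut_{Tar}\,Bc}]_{\rm ptd}.$$

*Proof.* For the equality, let $h$ be a set-driven $\mathbf{Bc}$-learner with polynomial time and data, and put $H_D=H_{h(D)}\cup D$. Call $D$ *refuted* if $H_{D'}\ne H_D$ for some finite $D'$ with $D\subseteq D'\subseteq H_D$. Fix a procedure that halts exactly on the refuted sets.

Code triples $(D,E,1^k)$ as strings, with decoding in polynomial time. Let $K_D$ agree with $H_D$, with one exception. If $x$ codes $(D,E,1^k)$ and the procedure halts on $D$ within $k$ steps, then $x\in K_D$ if and only if $x\notin H_E$. Membership in these sets is in P.

The new learner conjectures $K_D$ on input $D$. A subset of the target that contains a characteristic sample is not refuted, so the samples are preserved. If $D$ is refuted and $E\ne D$, then $K_D\neq K_E$, because they differ on the code of $(D,E,1^k)$ for large $k$.

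Now let $D\subseteq D'\subseteq D''$, with $D\ne D''$ and $K_D=K_{D''}$. Then neither $D$ nor $D''$ is refuted, and $D''\subseteq H_{D''}=H_D$. Hence $H_{D'}=H_D$, and $D'$ is not refuted either. So $K_{D'}=K_D$, and the learner is decisive.

If P ≠ NP, the separation follows from Theorem 14. So assume that P = NP. For $e\in\{0,1\}^n$, define $y_e\in\{0,1\}^n$ as follows. If $\varphi_e(e)$ halts in fewer than $2^n$ steps, let $y_e$ be the first string of length $n$ that is not an entry of its output. Otherwise let $y_e=0^n$. Consider the languages
$$B_e=\{ecw:w\in\{0,1\}^*\},\qquad A_{e,m}=\{ecw\in B_e:|w|\le m,\ w\ne y_e\}\quad(m>n).$$
The index $1^t0e$ names $A_{e,m}$ if $t=2^m$ with $m>n$, and names $B_e$ otherwise. Indices without a $0$ name $B_\varepsilon$. Membership is in P.

On a non-empty $D\subseteq B_e$, a set-driven learner conjectures $D$ if $D$ is some $A_{e,m}$, and $B_e$ otherwise. It only needs to compute $y_e$ when $D$ has at least $2^n$ elements, so it runs in polynomial time. The sets $A_{e,m}$ and $\{ecy_e\}$ are characteristic samples of polynomial size.

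Suppose that $g$ is a target-cautious $\mathbf{Bc}$-learner for this family with polynomial time and polynomial data bound $q$. Given $e$, put $m=q(n+1)$. There is a sequence $\sigma$ over $B_e$ with $\|\sigma\|\le2m$ and
$$\{ecw\in B_e:|w|\le2m\}\subseteq H_{g(\sigma)},$$
namely a characteristic sample followed by $m$ pauses. Every such $\sigma$ contains $ecy_e$, since otherwise $g$ overgeneralizes $A_{e,2m}$.

As P = NP, such a $\sigma$ can be found in polynomial time. Removing the prefixes $ec$ gives a polynomial-time machine whose output on every input $e$ has $y_e$ as an entry. For a sufficiently long code $e$ of this machine, that contradicts the definition of $y_e$. ∎

Theorems 13, 15 and 16 give the last two rows of Figure 2. Theorem 14 shows that the polynomial-time map differs from Figure 1 if P ≠ NP, but we have not determined all of it.

**Open Problem 1.** Assuming P ≠ NP, which of the criteria $[\mathbf G\,\delta\,\mathbf{Ex}]_{\rm ptd}$, for $\delta\in\Delta$, coincide?
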